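\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\bA}{\bar A}
\newcommand{\bD}{\bar D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
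\newcommand{\algname}[1]{\textsf{#1}}

\begin{document}
\title{\textbf{Distributed Methods with Absolute Compression}\\
\textbf{and an $\tO(1/K)$ Compression Term}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error compensation lets a distributed stochastic method use compressors with uniformly bounded error $\Delta$, such as hard thresholding. Danilova and Gorbunov (2022) showed that, after $K$ rounds on an $L$-smooth convex problem with initial distance $R$, compression adds a term of order $L^{1/3}R^{4/3}\Delta^{2/3}K^{-2/3}$ to the error. We keep the workers' rule and the compressor and design a server for which this term is $\tO(d\Delta R/K)$. The exponent of $K$ is optimal, $L$ enters only through a logarithm, and all other terms keep their dimension-free form. More generally, for any $r$, the $r$ largest eigenvalues of the smoothness matrix can be removed from the old term at the price $\tO(r\Delta R/K)$. A second, elementary server gives a term of order $K^{-4/5}$ for every dimension and spectrum, and a lower bound shows that no better bound holds uniformly in the dimension. For quasi strongly convex problems, the factor $\sqrt{L/\mu}$ in the compression part of the complexity becomes $\min\{d,(L/\mu)^{1/4}\}$, up to logarithms. The results cover arbitrary sampling and variance reduction.
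\end{abstract}

\section{Introduction}
When a model is trained on many machines, sending gradients can take longer than computing them. A common remedy is to compress each message. Many useful compressors are biased, so they are combined with \emph{error compensation} \cite{seide}: a worker stores what it has not sent and adds it to its next gradient. The resulting method, \algname{EC-SGD}, was analyzed for contractive compressors in \cite{stich18,stich20} and extended to arbitrary sampling and variance reduction in \cite{gorbunov20}.

Hard thresholding and rounding belong to a different class, the \emph{absolute compressors}, whose mean squared error is at most $\Delta^2$ on every input. Sahu et al.\ \cite{sahu} analyzed \algname{EC-SGD} for this class. Danilova and Gorbunov \cite{dg} then treated a parametric family of gradient estimators. Their bound is the rate of the uncompressed method plus a \emph{compression term} of order
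\begin{equation}\label{eq:old}
\frac{L^{1/3}R^{4/3}\Delta^{2/3}}{K^{2/3}}\quad\text{(convex case)},\qquad
\frac{L\Delta^2}{\mu^2K^2}\quad\text{(quasi strongly convex case, up to logarithms)}.
\end{equation}
With variance reduction this is the leading term, so it determines the rate of the whole method.

Later work improved error feedback in other respects. Momentum helps on nonconvex problems \cite{fatkhullin}, and error control removes heterogeneity assumptions \cite{econtrol}. Tight analyses of specific methods are now available for contractive compressors \cite{thomsen}. The works closest to ours are those of Gao et al.\ on acceleration \cite{adef}, whose Appendix~E considers absolute compressors, and on dual averaging \cite{gaoda}. Both charge the squared accumulated error at every iteration. Their main complexity bounds retain a term proportional to $\varepsilon^{-3/2}$, the counterpart of $K^{-2/3}$. To our knowledge, \eqref{eq:old} remains the best published compression term for the setting of \cite{dg}. We ask how much of it is forced by the messages that the workers send.

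\subsection{Main Contributions}
\begin{itemize}
\item[$\diamond$] \textbf{A compression term of order $1/K$.} We propose a server, \algname{EC-SoftCut}, for which $\Delta$ restricts the stepsize but is absent from the error bound (Theorem~\ref{thm:cut}). After tuning, the compression term is $\tO(d\Delta R/K)$. The remaining terms are those of \cite{dg}, with no extra factors of $d$ or $\ln K$. The exponent of $K$ is optimal in every dimension.

\item[$\diamond$] \textbf{Removing large eigenvalues.} Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of a smoothness matrix and $\lambda_{d+1}=0$. For every $r$ the same method attains the compression term
\[
\tO\Big(\frac{(r+1)\Delta R}{K}+\frac{\lambda_{r+1}^{1/3}R^{4/3}\Delta^{2/3}}{K^{2/3}}\Big).
\]
The first bound in \eqref{eq:old} corresponds to $r=0$. The server does not need the eigenvectors.

\item[$\diamond$] \textbf{The dimension-free limit.} A simpler server, \algname{EC-Block}, replaces the terms \eqref{eq:old} by $L^{1/5}R^{6/5}\Delta^{4/5}K^{-4/5}$ and $\tO(\sqrt{L}\Delta^2/(\mu^{3/2}K^2))$ (Theorem~\ref{thm:block}). We prove matching lower bounds in high dimension for all randomized servers (Theorem~\ref{thm:lower}). They also show that a $1/K$ bound must contain a power of $d$.

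\item[$\diamond$] \textbf{Arbitrary sampling and variance reduction.} Both servers work with the estimators of \cite{dg}. With the \algname{LSVRG} estimator, the overall rate on a fixed convex problem improves from $K^{-2/3}$ to $\tO(1/K)$.
\end{itemize}

\subsection{Preliminaries}
\begin{algorithm}[t]
\caption{Round $k$ of the error-compensated protocol ($e_i^0=0$)}\label{alg:round}
\begin{algorithmic}[1]
\State The server chooses $x^k$ from the past messages and its own randomness, and broadcasts it
\State Worker $i$ computes an estimate $g_i^k$ of $\nabla f_i(x^k)$ and sends $v_i^k=\cC(e_i^k+g_i^k)$
\State Worker $i$ stores $e_i^{k+1}=e_i^k+g_i^k-v_i^k$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Problem.} A server and $n$ workers minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$, where only worker $i$ has access to $f_i$. The function $f$ is convex and has a minimizer $x^*$. We write $\delta(x)=f(x)-f(x^*)$. We call $f$ \emph{$\mL$-smooth}, for a positive semidefinite matrix $\mL$, if
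\begin{equation}\label{eq:smooth}
f(x+u)\le f(x)+\ip{\nabla f(x)}{u}+\tfrac12u^\top\mL u\qquad\text{for all }x,u\in\R^d
\end{equation}
(see \cite{safaryan} for another use of this notion in compression). The eigenvalues of $\mL$ are $L=\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_{d+1}=0$. Ordinary $L$-smoothness is the case $\mL=L\mI$, so \eqref{eq:smooth} is not an extra assumption. Some results also use $\mu$-quasi strong convexity \cite{necoara}, that is, $\ip{\nabla f(x)}{x-x^*}\ge\delta(x)+\frac\mu2\|x-x^*\|^2$ for all $x$. It makes the derivative of $t\mapsto\delta(x^*+tu)/t$ at least $\frac\mu2\|u\|^2$, and therefore implies
\begin{equation}\label{eq:growth}
\delta(x)\ge\tfrac\mu2\|x-x^*\|^2 .
\end{equation}
The notation $\cO$ hides absolute constants only, and $\tO$ also hides logarithms. We put $t_+=\max\{t,0\}$ and $\ln_+t=\ln\max\{t,1\}$.

\medskip\noindent\textbf{Compression.} We use the same class of compressors as \cite{sahu,dg}.
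\begin{definition}
A possibly random map $\cC:\R^d\to\R^d$ is an \emph{absolute compressor} with parameter $\Delta$ if $\EE\|\cC(x)-x\|^2\le\Delta^2$ for every $x$. Each call uses fresh randomness.
\end{definition}

All our methods follow Algorithm~\ref{alg:round}. When a method is restarted, the workers clear their errors. Fixing the workers' rule is what makes rates comparable: a worker allowed to send $t\,\cC(\cdot/t)$ could shrink $\Delta$ at will by communicating more.

Let $g^k,v^k,e^k$ denote averages over the workers. Let $\EE_k$ be the expectation given the history up to and including the choice of $x^k$. The protocol and Jensen's inequality give
\begin{equation}\label{eq:channel}
v^k=g^k+e^k-e^{k+1},\qquad \EE_k\|e^{k+1}\|^2\le\Delta^2 .
\end{equation}
The server $x^{k+1}=x^k-\gamma v^k$ is exactly \algname{EC-SGD} of \cite{dg}, where errors and messages are written multiplied by $\gamma$.

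\medskip\noindent\textbf{Paper organization.} Section~\ref{sec:unified} presents the two servers and their guarantees. Sections~\ref{sec:as} and~\ref{sec:vr} specialize them to two estimators, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

\section{Unified Analysis}\label{sec:unified}
We use the parametric model of \cite[Assumption~2.1]{dg}, which goes back to \cite{gorbunov20}.

\begin{assumption}\label{as:key}
There are constants $A,B,C,D_1,D_2\ge0$, $\rho\in(0,1]$ and nonnegative variables $\sigma_k^2$, determined by the history before round $k$, such that $\EE\sigma_0^2<\infty$ and, whichever points the server chooses, $\EE_kg^k=\nabla f(x^k)$ and
\[
\EE_k\|g^k\|^2\le2A\delta(x^k)+B\sigma_k^2+D_1,\qquad
\EE_k\sigma_{k+1}^2\le(1-\rho)\sigma_k^2+2C\delta(x^k)+D_2 .
\]
\end{assumption}

In \cite{dg} these inequalities are stated along the iterates of \algname{EC-SGD}. For every estimator considered there, they are verified without reference to how $x^k$ was chosen. We abbreviate
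\[
F=B/\rho,\qquad\bA=A+CF,\qquad\bD=D_1+FD_2,\qquad\Lambda=\log_2(4K),\qquad\bar x^K=\frac1K\sum_{k<K}x^k .
\]

By \eqref{eq:channel}, compression errors cancel while the server stays at one point. The aim is therefore to move rarely. Algorithm~\ref{alg:cut} keeps a log-concave distribution $\pi_j$ of candidate solutions and queries its mean. It waits until the accumulated message is noticeable in the norm given by the covariance, and then tilts $\pi_j$ by this message. Occasionally it stays longer to measure the gradient accurately, and penalizes the half-space in which $f$ appears to increase. We call this penalty a \emph{soft cut}. Cuts shrink the covariance in the directions that cause frequent moves.

\begin{algorithm}[t]
\caption{Error compensation with soft cuts (\algname{EC-SoftCut})}\label{alg:cut}
\begin{algorithmic}[1]
\Require $x^0$, stepsize $\gamma$, radius $R$, horizon $K$, integer $1\le M\le\sqrt K$
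\State $s^2=R^2/M$, \ $\eta=\gamma/s^2$, \ $\theta=1/(100\sqrt M)$, \ $\pi_0=\mathcal N(x^0,s^2\mI)$
\State Let $b$ be the least power of two with $b\ge K/M^2$
\For{stages $j=0,1,\dots$, as long as fewer than $K$ rounds have been used}
\State Let $z_j,\Sigma_j$ be the mean and covariance of $\pi_j$, and $\|u\|_j^2=u^\top\Sigma_ju$
\State \emph{Block:} run rounds at $z_j$, and let $V_j(t)$ be the sum of the first $t$ vectors $v^k$
\State Stop at the first $\tau_j\in\{1,2,4,\dots,b\}$ with $\eta\|V_j(\tau_j)\|_j\ge\theta$ or $\tau_j=b$; put $V_j=V_j(\tau_j)$
\State Draw $\chi_j\sim\mathrm{Bernoulli}(1/M)$ independently of the past
\State \emph{Probe:} run $\chi_jM\tau_j$ more rounds at $z_j$, and let $U_j$ be the sum of their vectors $v^k$
\State $\ell_j(y)=\eta\ip{V_j}{y-z_j}+\ip{w_j}{y-z_j}_+^2$, where $w_j=1000\,\eta U_j/\sqrt M$
\State $q_j=\arg\min_q\big\{\ln\EE_{Y\sim\pi_j}\exp(-\ell_j(Y)-\ip{q}{Y-x^0})+R\|q\|\big\}$ \Comment{keeps the mean in the ball}
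\State $\pi_{j+1}(y)\propto\pi_j(y)\exp(-\ell_j(y)-\ip{q_j}{y})$
\EndFor
\State \Return $\bar x^K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cut}
There is an absolute constant $c_1\in(0,1/20]$ with the following property. Let $f$ be convex and $\mL$-smooth, let Assumption~\ref{as:key} hold, and let $\|x^0-x^*\|\le R$. Suppose that $1\le M\le\sqrt K$ and
\begin{equation}\label{eq:cond}
M\ge\sum_{i=1}^d\ln_+\frac{10^8\gamma K\lambda_i}{M^2},\qquad
0<\gamma\le c_1\min\Big\{\frac1{\bA},\frac{R}{M\Delta\sqrt\Lambda}\Big\}.
\end{equation}
Then, for any absolute compressor, \algname{EC-SoftCut} stops after $T\in[K,5K]$ rounds, and
\begin{equation}\label{eq:cut}
\EE\delta(\bar x^K)\le\frac1K\EE\sum_{k<T}\delta(x^k)
=\cO\Big(\frac{R^2+\gamma^2F\EE\sigma_0^2}{\gamma K}+\gamma\bD\Big).
\end{equation}
\end{theorem}

Up to constants, \eqref{eq:cut} is the convex bound of \cite[Theorem~2.2]{dg} without its term $L\gamma^2\Delta^2$. For any $r\in\{0,\dots,d\}$, the first condition in \eqref{eq:cond} holds with
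\begin{equation}\label{eq:M}
M=\big\lceil1+r\ln(1+10^8\gamma KL)+10^4\sqrt{\gamma K\lambda_{r+1}}\,\big\rceil ,
\end{equation}
because the summands with $i>r$ then vanish.

The method draws on known ideas. Gradient descent is exponential weighting with a Gaussian prior and a projection of the mean \cite{hoeven}. Surrogate losses with a linear and a quadratic part appear in \cite{metagrad}. The progress of a cut through the mean is the basis of the center-of-gravity method \cite{levin,bv}. With exact gradients, block averages can simply be fed to a cutting-plane method for approximate gradients, which already gives $\tO(d\Delta R/K)$. Under a variance bound, however, that approach multiplies the statistical complexity by $d$ \cite[Corollary~4 and Section~2.1]{marsden}. Our adaptive blocks and random probes avoid this factor, and they let the spectrum take the place of the dimension.

When the spectrum is flat and $d$ is large, a simpler server does better. Algorithm~\ref{alg:block} couples the \algname{EC-SGD} sequence with gradient steps, in the manner of \cite{nesterov,ao}, and uses blocks of growing length. Several compressed rounds per accelerated step were also used in \cite{he}, with a different rule for the workers.

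\begin{algorithm}[t]
\caption{Error compensation with growing blocks (\algname{EC-Block})}\label{alg:block}
\begin{algorithmic}[1]
\Require $x^0$, stepsize $\gamma$, horizon $K$; set $u_0=z_0=x^0$, $k_0=0$
\For{$j=0,1,\dots$, as long as $k_j<K$}
\State $b_j=\max\big(\{1\}\cup\{b\in\mathbb N: b\le K-k_j,\ 4\gamma Lb^2\le k_j+b\}\big)$, \ $k_{j+1}=k_j+b_j$
\State Run $b_j$ rounds at $y_j=(k_ju_j+2b_jz_j)/(k_j+2b_j)$, and let $V_j$ be the sum of their vectors $v^k$
\State $z_{j+1}=z_j-\gamma V_j$, \quad $u_{j+1}=y_j-\one\{b_j\ge2\}\,(4\gamma b_j/k_{j+1})V_j$
\EndFor
\State \Return $\bar x^K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:block}
Let $f$ be convex and $L$-smooth, let Assumption~\ref{as:key} hold, and let $0<\gamma\le1/(20\bA)$. Then \algname{EC-Block} uses $N\le\min\{K,1+8\sqrt{\gamma LK}\}$ blocks and, for any absolute compressor,
\[
\EE\delta(\bar x^K)\le\frac1K\EE\sum_{k<K}\delta(x^k)\le
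\frac{2\|x^0-x^*\|^2+10\gamma^2F\EE\sigma_0^2}{\gamma K}+10\gamma\bD+\frac{34\gamma\Delta^2N}{K}.
\]
\end{theorem}

The bound of \cite{dg} has this form with $\gamma LK$ in place of $N$. Tuning the parameters, and restarting when $\mu>0$, gives the following rates.

\begin{corollary}\label{cor:rates}
Let $f$ be convex and $\mL$-smooth, let Assumption~\ref{as:key} hold, let $\|x^0-x^*\|\le R$ and $\Delta>0$, and fix $r\in\{0,\dots,d\}$.

(i) Suppose that $\Theta=LRK/\Delta\ge1$. Within $5K$ rounds, one of the two servers guarantees
\begin{equation}\label{eq:cvx}
\EE\delta(\bar x^K)=\cO\Big(\frac{\bA R^2}{K}+\frac{R\sqrt{F\EE\sigma_0^2}}{K}+\sqrt{\frac{R^2\bD}{K}}+\cE_K\Big),
\end{equation}
where
\[
\cE_K=\min\Big\{\frac{(r+1)\Delta R\sqrt\Lambda\ln(2+\Theta)}{K}+\frac{(\Lambda\lambda_{r+1})^{1/3}R^{4/3}\Delta^{2/3}}{K^{2/3}},\ \
\frac{L^{1/5}R^{6/5}\Delta^{4/5}}{K^{4/5}}\Big\}.
\]

(ii) Suppose that $f$ is $\mu$-quasi strongly convex with $\mu>0$. A restarted version of one of the servers finds $\hat x$ with $\EE\delta(\hat x)\le\varepsilon$ in
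\begin{equation}\label{eq:scvx}
\tO\Big(\frac{\bA}{\mu}+\frac1\rho+\frac{\bD}{\mu\varepsilon}+\frac{\Gamma_\mu\Delta}{\sqrt{\mu\varepsilon}}\Big)
\ \text{ rounds, where }\
\Gamma_\mu=\min\Big\{1+r+\sqrt{\frac{\lambda_{r+1}}{\mu}},\ \Big(\frac L\mu\Big)^{1/4}\Big\}.
\end{equation}
\end{corollary}

The first three terms of \eqref{eq:cvx} and \eqref{eq:scvx} are those given by \cite[Corollary~2.3]{dg}. The convex compression term there is $\Theta^{1/3}\Delta R/K$. Taking $\mL=L\mI$ and $r=d$, ours is $\min\{\tO(d),\Theta^{1/5}\}\Delta R/K$. The case $\Theta<1$ needs no algorithm, since $\delta(x^0)\le\Theta\Delta R/K$. For $\mu>0$, the bound of \cite{dg} has $\sqrt{L/\mu}$ in place of $\Gamma_\mu$.

A decaying spectrum gives bounds that do not involve $d$. If $\lambda_i\le Li^{-a}$, the choice $r=\min\{d,\lfloor\Theta^{1/(a+3)}\rfloor\}$ yields $\cE_K=\tO(\Theta^{1/(a+3)}\Delta R/K)$. This decays as $K^{-(a+2)/(a+3)}$, which is faster than $K^{-4/5}$ when $a>2$.

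These results count communication rounds. \algname{EC-Block} needs only vector operations. \algname{EC-SoftCut} needs exact integrals of explicit log-concave densities. We do not analyze their numerical approximation, and we have not optimized the constants.

\section{Absolute Compression and Arbitrary Sampling}\label{sec:as}
Let $f_i=\frac1m\sum_{l=1}^mf_{il}$ and $f_{\xi_i}=\frac1m\sum_{l=1}^m\xi_{il}f_{il}$, where $\EE\xi_{il}=1$. The sampling vectors are drawn independently across workers and rounds. Assume expected smoothness: for all $i$ and $x$,
\[
\EE\|\nabla f_{\xi_i}(x)-\nabla f_{\xi_i}(x^*)\|^2\le2\cL\big(f_i(x)-f_i(x^*)-\ip{\nabla f_i(x^*)}{x-x^*}\big).
\]
Put $\sigma_*^2=\frac1n\sum_i\EE\|\nabla f_{\xi_i}(x^*)-\nabla f_i(x^*)\|^2$. By \cite[Proposition~3.2]{dg}, the estimator $g_i^k=\nabla f_{\xi_i^k}(x^k)$ satisfies Assumption~\ref{as:key} with $A=L+2\cL/n$, $D_1=2\sigma_*^2/n$, $B=C=D_2=0$ and $\rho=1$. Substituting these values gives the next result.

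\begin{theorem}
For this estimator, the error in Corollary~\ref{cor:rates}(i) and the number of rounds in Corollary~\ref{cor:rates}(ii) are, respectively,
\[
\cO\Big(\frac{(L+\cL/n)R^2}{K}+\frac{\sigma_*R}{\sqrt{nK}}+\cE_K\Big)
\quad\text{and}\quad
\tO\Big(\frac{L+\cL/n}{\mu}+\frac{\sigma_*^2}{n\mu\varepsilon}+\frac{\Gamma_\mu\Delta}{\sqrt{\mu\varepsilon}}\Big).
\]
\end{theorem}

In the convex case, the compression term \eqref{eq:old} falls below the statistical term after about $n^3L^2R^2\Delta^4/\sigma_*^6$ rounds. For $\cE_K$ with $r=d$, this happens after $\tO(nd^2\Delta^2/\sigma_*^2)$ rounds, which is linear in the number of workers.

\section{Absolute Compression and Variance Reduction}\label{sec:vr}
Under the assumptions of Section~\ref{sec:as}, consider the estimator of \algname{EC-LSVRG} \cite{gorbunov20,dg},
\[
g_i^k=\nabla f_{\xi_i^k}(x^k)-\nabla f_{\xi_i^k}(\phi^k)+\nabla f_i(\phi^k).
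\]
Here $\phi^0=x^0$, and $\phi^{k+1}$ equals $x^k$ with probability $1/m$ and $\phi^k$ otherwise. By \cite[Proposition~4.1]{dg}, Assumption~\ref{as:key} holds with $A=L+2\cL/n$, $B=2/n$, $C=\cL/m$, $\rho=1/m$, $D_1=D_2=0$ and $\sigma_k^2=2\cL\delta(\phi^k)$. Hence $\bA=L+4\cL/n$, $\bD=0$ and $F\sigma_0^2\le2m\cL LR^2/n$.

\begin{theorem}
For this estimator, the error in Corollary~\ref{cor:rates}(i) and the number of rounds in Corollary~\ref{cor:rates}(ii) are, respectively,
\[
\cO\Big(\frac{\big(L+\cL/n+\sqrt{m\cL L/n}\big)R^2}{K}+\cE_K\Big)
\quad\text{and}\quad
\tO\Big(\frac{L+\cL/n}{\mu}+m+\frac{\Gamma_\mu\Delta}{\sqrt{\mu\varepsilon}}\Big).
\]
\end{theorem}

With $r=d$, every term of the convex bound decays as $\tO(1/K)$. Thus a fixed absolute compressor is compatible with the exponent of uncompressed \algname{LSVRG}. The corresponding rate in \cite[Theorem~4.2]{dg} is $K^{-2/3}$.

\section{Lower Bounds}\label{sec:lower}
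One fixed compressor, known to the server, suffices for the lower bounds. Let $\cC_0(x)=x$ if $\|x\|>\Delta$ and $\cC_0(x)=0$ otherwise. The workers use exact gradients, so Assumption~\ref{as:key} holds with $\bA=L$ and $F=\bD=0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2$ with the following property. Consider any randomized server that runs $K$ rounds of Algorithm~\ref{alg:round} with $\cC_0$, possibly clearing the errors, and outputs $\hat x$. In each case below there is a convex $L$-smooth problem with a unique minimizer that satisfies the stated bound.
\begin{enumerate}
\item[(i)] If $d\ge1$ and $LRK/\Delta\ge2$: \ $n=1$, $\|x^0-x^*\|\le R$ and $\EE\delta(\hat x)\ge\frac{3\Delta R}{4K}$.
\item[(ii)] If $N\in\mathbb N$, $d\ge c_2N^3\ln(2NK)$ and $LRK/\Delta\ge48N^{5/2}$: \ $n=1$, $\|x^0-x^*\|\le R$ and $\EE\delta(\hat x)\ge\frac{\sqrt N\Delta R}{32K}$.
\item[(iii)] If $N\in\mathbb N$, $d\ge c_2N^3\ln(2NK)$ and $L/\mu\ge289N^2$: \ $n=2$, $f$ is $\mu$-strongly convex and $\EE\delta(\hat x)\ge\frac{N\Delta^2}{1536\mu K^2}$.
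\end{enumerate}
\end{theorem}

Part (i) shows that the order $1/K$ is optimal. With the largest admissible $N$, parts (ii) and (iii) match the factors $\Theta^{1/5}$ and $(L/\mu)^{1/4}$ of Corollary~\ref{cor:rates} in high dimension. For large $\Theta$, part (ii) also gives the lower bound $d^{1/6}\Delta R/K$ up to logarithms. We do not know the correct power of $d$ between $1/6$ and $1$.

\appendix
\section{Missing Proofs from Section~\ref{sec:unified}}
Write $\cR=\EE\sum_{k<T}\delta(x^k)$, with $T=K$ for \algname{EC-Block}. In both theorems, the inequality $\EE\delta(\bar x^K)\le\cR/K$ follows from convexity and $T\ge K$.

\subsection{Proof of Theorem~\ref{thm:cut}}
Let $J$ be the number of stages and $k_j$ the first round of stage $j$, so that $k_J=T$. The last stage starts before round $K$ and lasts at most $(M+1)b\le4K$ rounds. Hence $K\le T\le5K$. We write
\[
a_j=\nabla f(z_j),\qquad h_j=z_{j+1}-z_j,\qquad
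Q=\EE\sum_{k<T}\|g^k\|^2+\Lambda\Delta^2\,\EE J .
\]
Sums over $j$ run over $0\le j<J$. We often use the identities $\eta^2s^2=\eta\gamma$ and $\eta^2R^2=\eta\gamma M$.

The plan is to show that the cuts gain a constant multiple of $1/M$ per stage in expectation. This gain pays for the tilts and for the compression errors.

\paragraph{Step 1: the potential.}
Each $\ell_j$ is convex and grows at most quadratically. By induction, $\pi_j$ has the form required in Lemma~\ref{lem:lc}, and its log-density grows at most quadratically in absolute value. The function that defines $q_j$ is finite, strictly convex and coercive, because $\pi_je^{-\ell_j}$ is positive everywhere and has Gaussian tails. Its optimality condition is $z_{j+1}-x^0\in R\,\partial\|\cdot\|(q_j)$. Therefore
\[
\|z_{j+1}-x^0\|\le R,\qquad\ip{q_j}{z_{j+1}-x^*}=R\|q_j\|-\ip{q_j}{x^*-x^0}\ge0 .
\]
In particular $\|z_j-x^*\|\le2R$, so $\cR$ is finite, and $Q$ is finite by Lemma~\ref{lem:var}.

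Put $\beta=10^8\gamma K/M^2$. Let $\mS$ have the same eigenvectors as $\mL$ and the eigenvalues $S_i=1/\max\{1,\beta\lambda_i\}$. We compare $\pi_j$ with $\nu=\mathcal N(x^*,s^2\mS)$. By \eqref{eq:cond},
\[
\KL(\nu\|\pi_0)=\frac{\|x^0-x^*\|^2}{2s^2}+\frac12\sum_i(S_i-1-\ln S_i)\le\frac M2+\frac12\sum_i\ln_+(\beta\lambda_i)\le M .
\]
Define $G_j=\KL(\pi_{j+1}\|\pi_j)+\EE_{\pi_{j+1}}\ell_j$. Integrating $\ln(\pi_{j+1}/\pi_j)$ against $\nu$ and against $\pi_{j+1}$, and subtracting, gives
\[
\KL(\nu\|\pi_j)-\KL(\nu\|\pi_{j+1})=G_j-\EE_\nu\ell_j+\ip{q_j}{z_{j+1}-x^*}.
\]
Summing over $j$, we obtain on every sample path
\begin{equation}\label{eq:potential}
\sum_jG_j+\eta\sum_j\ip{V_j}{z_j-x^*}-\sum_j\EE_\nu\ip{w_j}{Y-z_j}_+^2\le M .
\end{equation}

\paragraph{Step 2: moments of the errors.}
Let $\mathcal T_j$ be the set of powers of two up to $\tau_j$, and define
\[
\xi_j(t)=V_j(t)-ta_j,\qquad\zeta_j=U_j-\chi_jM\tau_ja_j,\qquad W_j(t)=\sum_{k=k_j}^{k_j+t-1}(g^k-a_j),
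\]
\[
E_j=\max_{t\in\{0\}\cup\mathcal T_j}\|e^{k_j+t}\|,\qquad
\Xi_j=\max\Big\{\|V_j(1)\|,\max_{t\in\mathcal T_j}\|\xi_j(t)\|\Big\},\qquad
W_j^*=\max_{t\le k_{j+1}-k_j}\|W_j(t)\| .
\]
We claim that
\begin{align}
\EE\sum_j\big(E_j^2+\|e^{k_{j+1}}\|^2+\Xi_j^2+\|\zeta_j\|^2\big)&=\cO(Q),\label{eq:mom1}\\
M\,\EE\sum_j\chi_j\big(E_j^2+\|e^{k_{j+1}}\|^2+\Xi_j^2\big)&=\cO(Q).\label{eq:mom2}
\end{align}
Call an index a \emph{checkpoint} if it equals $k_j+t$ with $t\in\mathcal T_j$, or equals $k_{j+1}$ with $\chi_j=1$. A stage has at most $\Lambda+1$ checkpoints. Whether $k+1$ is a checkpoint of either kind is known before round $k$. So \eqref{eq:channel} gives
\[
\EE\sum_{\text{checkpoints }k}\|e^k\|^2\le(\Lambda+1)\Delta^2\EE J,\qquad
\EE\sum_j\chi_j\|e^{k_{j+1}}\|^2\le\Delta^2\,\EE\sum_j\chi_j=\frac{\Delta^2\EE J}{M}.
\]
Every $k_j$ with $j\ge1$ is a checkpoint, and $e^0=0$. This bounds the first two terms of \eqref{eq:mom1} and the middle term of \eqref{eq:mom2}.

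The $k_j$ are bounded stopping times. Doob's $L^2$ inequality, applied in each stage, gives $\EE\sum_j(W_j^*)^2\le4\EE\sum_{k<T}\|g^k\|^2$. By \eqref{eq:channel},
\[
\Xi_j\le\|g^{k_j}\|+W_j^*+2E_j,\qquad\|\zeta_j\|\le2W_j^*+E_j+\|e^{k_{j+1}}\| ,
\]
which completes \eqref{eq:mom1}. The variables $E_j$ and $\Xi_j$ are determined before $\chi_j$ is drawn, so the rest of \eqref{eq:mom2} follows from \eqref{eq:mom1}. The same independence shows that blocks and probes contribute equally to $\cR$:
\begin{equation}\label{eq:half}
\EE\sum_j\tau_j\delta(z_j)=\EE\sum_j\chi_jM\tau_j\delta(z_j)=\cR/2 .
\end{equation}

\paragraph{Step 3: the first sum in \eqref{eq:potential}.}
Write $V_j=V_j'+V_j''$, where $V_j'=2V_j(\tau_j/2)$ if $\tau_j\ge2$ and $V_j'=0$ otherwise. In the first case the block did not stop at $\tau_j/2$, so $\eta\|V_j'\|_j\le2\theta$ in both cases. The vector $V_j''$ equals $\xi_j(\tau_j)-2\xi_j(\tau_j/2)$ or $V_j(1)$, so $\|V_j''\|\le3\Xi_j$.

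With $\mathsf D=\KL(\pi_{j+1}\|\pi_j)$ we have
\[
G_j=\mathsf D+\eta\ip{V_j'}{h_j}+\eta\ip{V_j''}{h_j}+\EE_{\pi_{j+1}}\ip{w_j}{Y-z_j}_+^2 .
\]
Split $\mathsf D$ into four equal parts. Apply Lemma~\ref{lem:lc}(a) twice, then part (b) with $u=-4\eta V_j'$, for which $\|u\|_j\le8\theta\le1/2$, and then part (c):
\begin{align*}
\tfrac14\mathsf D&\ge\|h_j\|^2/(8s^2),\\
\tfrac14\mathsf D+\eta\ip{V_j''}{h_j}&\ge-2\eta^2s^2\|V_j''\|^2\ge-18\eta\gamma\,\Xi_j^2,\\
\tfrac14\mathsf D+\eta\ip{V_j'}{h_j}&\ge-96\theta^2\ge-1/(100M),\\
\tfrac14\mathsf D+\EE_{\pi_{j+1}}\ip{w_j}{Y-z_j}_+^2&\ge\tfrac1{40}\one\{\|w_j\|_j\ge5\}.
\end{align*}

Suppose that $\chi_j=1$ and $\tau_j<b$. Then $\eta\|V_j\|_j\ge\theta$ and $U_j/M=V_j-\xi_j(\tau_j)+\zeta_j/M$. Recall that $\|\cdot\|_j\le s\|\cdot\|$. If both $\eta s\,\Xi_j$ and $\eta s\|\zeta_j\|/M$ are at most $\theta/4$, then $\eta\|U_j\|_j/M\ge\theta/2$, which means $\|w_j\|_j\ge5$. Consequently, in all cases,
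\[
\one\{\|w_j\|_j\ge5\}\ge\chi_j-\chi_j\one\{\tau_j=b\}-16\cdot10^4\,\eta\gamma\big(M\chi_j\Xi_j^2+\|\zeta_j\|^2\big).
\]
At most $K/b+1\le2M^2$ stages have $\tau_j=b$, so $\EE\sum_j\chi_j\one\{\tau_j=b\}\le2M$. Adding the four inequalities and using \eqref{eq:mom1} and \eqref{eq:mom2}, we get
\begin{equation}\label{eq:first}
\EE\sum_jG_j\ge\EE\sum_j\frac{\|h_j\|^2}{8s^2}+\frac{3\,\EE J}{200M}-M-\cO(\eta\gamma Q).
\end{equation}

\paragraph{Step 4: the second sum in \eqref{eq:potential}.}
We have $V_j=\tau_ja_j+W_j(\tau_j)+e^{k_j}-e^{k_j+\tau_j}$. Convexity gives $\ip{a_j}{z_j-x^*}\ge\delta(z_j)$. The sum $\sum_j\ip{W_j(\tau_j)}{z_j-x^*}$ has mean zero, because it is known before each round whether that round belongs to a block. For the errors, summation by parts gives
\[
\sum_j\ip{e^{k_j}-e^{k_j+\tau_j}}{z_j-x^*}
=\sum_j\ip{e^{k_{j+1}}}{h_j}-\ip{e^T}{z_J-x^*}
+\sum_j\chi_j\ip{e^{k_{j+1}}-e^{k_j+\tau_j}}{z_j-x^*}.
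\]
After multiplication by $\eta$, the three kinds of terms are bounded in absolute value by
\begin{align*}
\eta\|e^{k_{j+1}}\|\|h_j\|&\le\|h_j\|^2/(8s^2)+2\eta\gamma\|e^{k_{j+1}}\|^2,\\
2\eta R\|e^T\|&\le M+\eta\gamma\|e^T\|^2,\\
2\eta R\chi_j(\|e^{k_{j+1}}\|+E_j)&\le\chi_j/200+200\,\eta\gamma M\chi_j(\|e^{k_{j+1}}\|+E_j)^2 .
\end{align*}
Together with \eqref{eq:mom1}--\eqref{eq:half}, these bounds give
\begin{equation}\label{eq:second}
\eta\,\EE\sum_j\ip{V_j}{z_j-x^*}\ge\frac{\eta\cR}{2}-\EE\sum_j\frac{\|h_j\|^2}{8s^2}-\frac{\EE J}{200M}-M-\cO(\eta\gamma Q).
\end{equation}

\paragraph{Step 5: the third sum in \eqref{eq:potential}.}
Minimizing the right side of \eqref{eq:smooth} over multiples of $u$ gives $\ip{a_j}{u}^2\le2\delta(z_j)\,u^\top\mL u$. Take $u=\mS a_j$. Since $\mS\mL\mS\preceq\mS/\beta$, we obtain $a_j^\top\mS a_j\le2\delta(z_j)/\beta$.

Because $\ip{a_j}{x^*-z_j}\le0$, we have $\ip{U_j}{Y-z_j}\le\chi_jM\tau_j\ip{a_j}{Y-x^*}+\ip{\zeta_j}{Y-z_j}$. Hence
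\begin{align*}
\EE_\nu\ip{w_j}{Y-z_j}_+^2
&\le\frac{10^6\eta^2}{M}\Big(\frac{4\chi_jM^2\tau_j^2s^2\delta(z_j)}{\beta}+2(s^2+4R^2)\|\zeta_j\|^2\Big)\\
&\le\frac\eta2\chi_jM\tau_j\delta(z_j)+10^7\eta\gamma\|\zeta_j\|^2 .
\end{align*}
The last step uses $\gamma\tau_j/\beta\le2\cdot10^{-8}$, which follows from $\tau_j\le b\le2K/M^2$. By \eqref{eq:mom1} and \eqref{eq:half},
\begin{equation}\label{eq:third}
\EE\sum_j\EE_\nu\ip{w_j}{Y-z_j}_+^2\le\frac{\eta\cR}{4}+\cO(\eta\gamma Q).
\end{equation}

\paragraph{Step 6: conclusion.}
Insert \eqref{eq:first}--\eqref{eq:third} into \eqref{eq:potential}. For an absolute constant $c$ that does not depend on $c_1$,
\[
\frac{\eta\cR}{4}+\frac{\EE J}{100M}\le3M+c\,\eta\gamma\,\EE\sum_{k<T}\|g^k\|^2+c\,\eta\gamma\Lambda\Delta^2\,\EE J .
\]
By \eqref{eq:cond}, $\eta\gamma\Lambda\Delta^2=\gamma^2M\Lambda\Delta^2/R^2\le c_1^2/M$. If $cc_1^2\le1/100$, the last term is absorbed by the left side. Now multiply by $4/\eta$, use $M/\eta=R^2/\gamma$, and apply Lemma~\ref{lem:var}:
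\[
\cR\le\frac{12R^2}{\gamma}+4c\gamma\big(F\EE\sigma_0^2+2\bA\cR+5\bD K\big).
\]
If also $8cc_1\le1/2$, rearranging gives \eqref{eq:cut}.\qed

\subsection{Proof of Theorem~\ref{thm:block}}
If block $j$ is not the last one, the maximality of $b_j$ gives $16\gamma Lb_j^2\ge4\gamma L(b_j+1)^2>k_{j+1}$. Thus
\[
\sqrt{k_{j+1}}-\sqrt{k_j}\ge\frac{b_j}{2\sqrt{k_{j+1}}}>\frac1{8\sqrt{\gamma L}},
\]
and the bound on $N$ follows. All iterates are square integrable, by induction and smoothness.

Put $a_j=\nabla f(y_j)$, $W_j=\sum_{k_j\le k<k_{j+1}}(g^k-a_j)$ and $Q_j=\sum_{k_j\le k<k_{j+1}}\EE\|g^k\|^2$. Given the history at the start of the block, $W_j$ has mean zero, and $\EE\|W_j\|^2\le Q_j$. As in \cite{stich18,dg}, we use the virtual iterates $\tilde z_j=z_j-\gamma e^{k_j}$. By \eqref{eq:channel}, $\tilde z_{j+1}=\tilde z_j-\gamma(b_ja_j+W_j)$. Expand the square and use $2b_j\ip{a_j}{e^{k_j}}\le b_j^2\|a_j\|^2+\|e^{k_j}\|^2$ to get
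\begin{equation}\label{eq:b1}
\EE\|\tilde z_{j+1}-x^*\|^2\le\EE\big[\|\tilde z_j-x^*\|^2-2\gamma b_j\ip{a_j}{z_j-x^*}+2\gamma^2b_j^2\|a_j\|^2\big]+\gamma^2(Q_j+\Delta^2).
\end{equation}
Since $2b_j(z_j-y_j)=k_j(y_j-u_j)$, convexity gives
\begin{equation}\label{eq:b2}
2b_j\ip{a_j}{z_j-x^*}\ge b_j\delta(y_j)+k_{j+1}\delta(y_j)-k_j\delta(u_j).
\end{equation}

If $b_j\ge2$, then $u_{j+1}=y_j-tV_j/b_j$ with $t=4\gamma b_j^2/k_{j+1}\le1/L$. Smoothness gives
\[
f(u_{j+1})\le f(y_j)-\tfrac t2\|a_j\|^2+\tfrac t2\|V_j/b_j-a_j\|^2 .
\]
Also $\EE\|V_j-b_ja_j\|^2\le2Q_j+8\Delta^2$. Multiplying by $\gamma k_{j+1}$, we find
\begin{equation}\label{eq:b3}
2\gamma^2b_j^2\EE\|a_j\|^2\le\gamma k_{j+1}\EE[\delta(y_j)-\delta(u_{j+1})]+\gamma^2(4Q_j+16\Delta^2).
\end{equation}
If $b_j=1$, then \eqref{eq:b3} holds as well, because $u_{j+1}=y_j$ and $\EE\|a_j\|^2\le Q_j$.

Let $\Phi_j=\EE[\|\tilde z_j-x^*\|^2+\gamma k_j\delta(u_j)]$. Combining \eqref{eq:b1}--\eqref{eq:b3} gives
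\[
\Phi_{j+1}\le\Phi_j-\gamma b_j\EE\delta(y_j)+5\gamma^2Q_j+17\gamma^2\Delta^2 .
\]
Sum over $j$ and apply Lemma~\ref{lem:var}:
\[
\gamma\cR\le\|x^0-x^*\|^2+5\gamma^2(F\EE\sigma_0^2+2\bA\cR+\bD K)+17\gamma^2\Delta^2N .
\]
The theorem follows because $10\gamma\bA\le1/2$.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}
\paragraph{Part (i).}
For a number $\Gamma\ge1$, set
\[
\gamma=c_1\min\Big\{\frac1{\bA},\ \frac{R}{\sqrt{F\EE\sigma_0^2+\bD K}},\ \frac{R}{\Gamma\Delta}\Big\}.
\]
If $N=\cO(\Gamma^2)$, Theorem~\ref{thm:block} gives the error $\cO(R^2/(\gamma K))$. This is \eqref{eq:cvx} with $\Gamma\Delta R/K$ in place of $\cE_K$. The same conclusion holds if the number $M$ in \eqref{eq:M} satisfies $M\sqrt\Lambda\le\Gamma$. Indeed, Theorem~\ref{thm:cut} applies when $M^2\le K$, and otherwise $N\le K\le\Gamma^2$.

Note that $\gamma KL\le\Theta/\Gamma$. For $\Gamma=\Theta^{1/5}$ we get $N\le9\Gamma^2$, which gives the second entry of $\cE_K$. For the first entry, let $\Theta_r=\lambda_{r+1}RK/\Delta$. Then
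\[
M\le2+r\ln(1+10^8\Theta)+10^4\sqrt{\Theta_r/\Gamma}.
\]
So $M\sqrt\Lambda\le\Gamma$ when $\Gamma$ is a large enough absolute multiple of $(r+1)\sqrt\Lambda\ln(2+\Theta)+(\Lambda\Theta_r)^{1/3}$.

\paragraph{Part (ii): one run.}
Let $\alpha>0$ be a small absolute constant. Every run uses a horizon $K_0$ and the stepsize $\gamma=1/(\alpha\mu K_0)$. Then the number $M$ in \eqref{eq:M} does not depend on $K_0$, and $N\le1+8\sqrt{L/(\alpha\mu)}$. For the two entries of $\Gamma_\mu$ take, respectively,
\[
\Gamma=M\sqrt{\log_2(4K_0)}\qquad\text{and}\qquad\Gamma=\big(1+8\sqrt{L/(\alpha\mu)}\big)^{1/2}.
\]
Let $K_0$ be the least positive integer with
\[
K_0\ge\alpha^{-3}\Big(\frac{\bA}{\mu}+\frac1\rho+\frac{\bD}{\mu\varepsilon}+\frac{\Gamma\Delta}{\sqrt{\mu\varepsilon}}\Big).
\]
It suffices to reach accuracy $\varepsilon$ with polylogarithmically many runs. The choice of $K_0$ ensures that
\[
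\gamma\bA\le\alpha^2,\qquad(1-\rho)^{K_0}\le\alpha,\qquad\gamma^2\bD K_0\le\alpha\varepsilon/\mu,\qquad\gamma\Gamma\Delta\le\alpha^2\sqrt{\varepsilon/\mu}.
\]
We use \algname{EC-Block} if $N\le\Gamma^2$. Otherwise we are in the case of the first entry and $M^2\le K_0$, and we use \algname{EC-SoftCut}.

Condition on the history at the start of a run. Suppose that its starting point is within distance $\varrho$ of $x^*$, where $\varrho^2\ge\varepsilon/\mu$, and give \algname{EC-SoftCut} the radius $\varrho$. Let $\bar x$ be the output, and let $X$ and $X'$ be the values of $\gamma^2F\sigma_k^2$ at the start and at the end. The corresponding theorem gives $\gamma\cR=\cO(\varrho^2+X)$. We have $\frac2\mu\EE\delta(\bar x)\le2\alpha\gamma\cR$, and Lemma~\ref{lem:var} gives $\EE X'\le\alpha X+2\alpha^2\gamma\cR+5\alpha\varrho^2$. By \eqref{eq:growth}, for small enough $\alpha$,
\begin{equation}\label{eq:run}
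\EE\big[\|\bar x-x^*\|^2+X'\big]\le\EE\Big[\frac2\mu\delta(\bar x)+X'\Big]\le\frac{\varrho^2+X}{540}.
\end{equation}

\paragraph{Restarting \algname{EC-Block}.}
This method does not take $\varrho$ as an input. So \eqref{eq:run} holds with $\varrho^2=\|x-x^*\|^2+\varepsilon/\mu$, where $x$ is the starting point. Start each run at the previous output. The quantity $P=\EE[\|x-x^*\|^2+X]$ then satisfies $P_{\rm next}\le(P+\varepsilon/\mu)/540$. After logarithmically many runs $P\le\varepsilon/\mu$, and one more run gives $\EE\delta(\bar x)\le\varepsilon$.

\paragraph{Restarting \algname{EC-SoftCut}.}
Here the radius must be valid, and we ensure this by the standard majority argument. Let $\varrho_t=2^{S-t}\sqrt{\varepsilon/\mu}$, where $S\ge1$ is the least integer with $\varrho_0^2\ge R^2+\gamma^2F\EE\sigma_0^2$. The first center is $x^0$. In phase $t<S$, make $p$ consecutive runs from the current center with radius $\varrho_t$. The next center is any output that lies within $\varrho_t/3$ of more than half of the $p$ outputs. If there is none, keep the old center. Phase $S$ is a single run with radius $\varrho_S$, and its output is $\hat x$.

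Let $\mathcal G_t$ be the event that, for every $t'\le t$, the center of phase $t'$ is within $\varrho_{t'}$ of $x^*$. By \eqref{eq:run} and induction over the runs, $\EE[X\one_{\mathcal G_t}]\le\varrho_t^2$ at the start of each run of phase $t$. For such a run put
\[
I=\one\{\|\bar x-x^*\|>\varrho_t/6\},\qquad Z=1+X/\varrho_t^2,\qquad Z'=1+X'/\varrho_t^2 .
\]
Then
\[
16^IZ'\le1+15I+16X'/\varrho_t^2\le1+540\big(\|\bar x-x^*\|^2+X'\big)/\varrho_t^2 .
\]
On $\mathcal G_t$, the conditional expectation of $16^IZ'$ is therefore at most $2Z$. Iterating over the phase gives $\EE[16^{\sum I}\one_{\mathcal G_t}]\le2^{p+1}$.

If $\sum I<p/2$, a qualifying output exists, and every qualifying output is within $\varrho_t/3+\varrho_t/6=\varrho_{t+1}$ of $x^*$. Markov's inequality now gives $\PP(\mathcal G_t\setminus\mathcal G_{t+1})\le2^{1-p}$.

Each output is within $\varrho_t$ of its center, whether or not the radius is valid. So $\|\hat x-x^*\|\le3\varrho_0$ always. Applying \eqref{eq:run} on $\mathcal G_S$ and smoothness on its complement,
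\[
\EE\delta(\hat x)\le\frac{\varepsilon}{540}+S\,2^{1-p}\cdot\frac92L\varrho_0^2 .
\]
This is at most $\varepsilon$ for $p=\lceil\log_2(18SL\varrho_0^2/\varepsilon)\rceil$. The total number of rounds is at most $5K_0(Sp+1)$.\qed

\section{Missing Proofs from Section~\ref{sec:lower}}
Assume $x^0=0$. We use standard properties of the Moreau envelope $H(x)=\min_y\{h(y)+\|y-x\|^2/(2t)\}$ of a convex $G$-Lipschitz function $h$. It is convex, $G$-Lipschitz and $1/t$-smooth. It has the same minimizers as $h$, and $h-tG^2/2\le H\le h$. The minimizing $y$ lies within $tG$ of $x$, and $\nabla H(x)=(x-y)/t$.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
Fix a unit vector $u$. Let $f_\pm$ be $\Delta/K$ times the envelope of $\|x\mp Ru\|$ with $t=R/2$. Both functions are $L$-smooth and have minimum value zero, attained only at $\pm Ru$. Their gradients have norm at most $\Delta/K$, so all $K$ messages are zero. The output thus has the same distribution for both functions. Since $f_++f_-\ge3\Delta R/(2K)$ everywhere, one of them satisfies the claim.\qed

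\subsection{Proof of Theorem~\ref{thm:lower}(ii) and (iii)}
We use Nemirovski's function from parallel optimization \cite{nemirovski}, with random directions and local smoothing as in \cite{diak}. Nonzero messages take the role of parallel rounds.

\paragraph{The functions.}
Let $u_1,\dots,u_N$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and let $\omega=1/(6N^{3/2})$. For $l\le N$ define
\[
h_l(x)=\max\Big\{\max_{i\le l}\big(\ip{u_i}{x}-i\omega\big),\ 2\|x\|-4\Big\},\qquad
f^{(l)}(x)=\frac{\Delta NR}{4K}H_l\Big(\frac{2x}{R}\Big),
\]
where $H_l$ is the envelope of $h_l$ with $t=\omega/8$. The gradients of $f^{(l)}$ have norm at most $\Delta N/K$, and its smoothness constant is at most $48\Delta N^{5/2}/(KR)$.

Call the vectors \emph{nearly orthogonal} if $|\ip{u_i}{u_{i'}}|\le1/(2N)$ for all $i\ne i'$. In that case the point $x^\circ=-N^{-1/2}\sum_iu_i$ satisfies
\[
\|x^\circ\|^2\le\frac32,\qquad\ip{u_i}{x^\circ}\le-\frac1{2\sqrt N},\qquad H_N(x^\circ)\le-\frac1{2\sqrt N}.
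\]
Moving along $x^\circ$ decreases all linear pieces, so the norm piece is active at every minimizer of $h_N$. The minimizers thus form a convex subset of a sphere of radius at most $2$. Hence $f^{(N)}$ has a unique minimizer, and its norm is at most $R$.

Call $x$ \emph{$l$-blind} if $\|x\|>5$, or if $|\ip{u_i}{x}|\le\omega/4$ for all $i\ge l$. For such $x$, the functions $h_N$ and $h_l$ agree on the ball of radius $\omega/4$ around $x$. In the first case the norm piece dominates there, and in the second case piece $l$ dominates all later linear pieces. Therefore
\begin{equation}\label{eq:blind}
\nabla H_N(x)=\nabla H_l(x),\qquad H_N(x)\ge-N\omega-\frac\omega2\ge-\frac1{4\sqrt N}.
\end{equation}

\paragraph{The messages.}
Fix the server's random seed. Consider an auxiliary run in which the worker uses $f^{(l)}$ whenever it has sent exactly $l-1$ nonzero messages. Nonzero messages have norm greater than $\Delta$ and are sums of disjoint sets of gradients. The norms of all gradients add up to at most $\Delta N$. So there are at most $N-1$ nonzero messages, and the run is well defined.

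Let $\mathcal P_l$ consist of the queries and the output that the server would produce after the $(l-1)$-st nonzero message if all later messages were zero. For $l=1$ this refers to the start of the run, and $\mathcal P_l$ is empty if that message never occurs. The set $\mathcal P_l$ has at most $K+1$ points and depends only on $u_1,\dots,u_{l-1}$.

Let $\mathcal G$ be the event that the vectors are nearly orthogonal and that $2x/R$ is $l$-blind for all $l$ and all $x\in\mathcal P_l$. Hoeffding's inequality and a union bound give
\[
1-\PP(\mathcal G)\le N^2e^{-d/(8N^2)}+2N^2(K+1)e^{-d\omega^2/800}\le\frac12
\]
when $c_2$ is large enough. On $\mathcal G$, induction over the rounds and \eqref{eq:blind} show that the auxiliary run coincides with the true run on $f^{(N)}$. Its output lies in some $\mathcal P_l$, so
\begin{equation}\label{eq:gap}
f^{(N)}(\hat x)-f^{(N)}(Rx^\circ/2)\ge\frac{\Delta NR}{4K}\cdot\frac1{4\sqrt N}=\frac{\sqrt N\Delta R}{16K}.
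\end{equation}
By averaging over the seed and the vectors, there is one nearly orthogonal choice of the vectors for which \eqref{eq:gap} holds with probability at least $1/2$ over the seed. This proves (ii).

\paragraph{The strongly convex case.}
Take $R=\Delta\sqrt N/(12\mu K)$, $f_1=f^{(N)}$ and $f_2=\mu\|x\|^2$. Then $f=\frac12f^{(N)}+\frac\mu2\|x\|^2$ is $\mu$-strongly convex, and its smoothness constant is at most $288\mu N^2+\mu\le L$. The server can compute the second worker's messages by itself, so \eqref{eq:gap} still holds with probability at least $1/2$ for some nearly orthogonal vectors. On that event,
\[
\delta(\hat x)\ge f(\hat x)-f(Rx^\circ/2)\ge\frac{\sqrt N\Delta R}{32K}-\frac{3\mu R^2}{16}=\frac{N\Delta^2}{768\mu K^2}.
\]
This proves (iii).\qed

\section{Auxiliary Results}
\begin{lemma}\label{lem:var}
Let Assumption~\ref{as:key} hold. Let $T\ge K$ be a bounded random number of rounds such that the event $\{k<T\}$ is known before round $k$. With $\cR=\EE\sum_{k<T}\delta(x^k)<\infty$,
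\begin{align*}
\EE\sum_{k<T}\|g^k\|^2&\le F\EE\sigma_0^2+2\bA\cR+\bD\,\EE T,\\
F\EE\sigma_T^2&\le(1-\rho)^KF\EE\sigma_0^2+2\bA\cR+\bD\,\EE T .
\end{align*}
\end{lemma}
\begin{proof}
Since $B+F(1-\rho)=F$, we have $\EE_k[\|g^k\|^2+F\sigma_{k+1}^2]\le F\sigma_k^2+2\bA\delta(x^k)+\bD$. Multiplying by $\one\{k<T\}$ and summing gives the first bound. For the second, use $\EE_k[F\sigma_{k+1}^2]\le(1-\rho)F\sigma_k^2+2\bA\delta(x^k)+\bD$. Iterate it for $k<K$, and sum it for $K\le k<T$ with $1-\rho$ replaced by $1$.
\end{proof}

\begin{lemma}\label{lem:lc}
Let $\pi$ have density proportional to $\exp(-\|y\|^2/(2s^2)-\psi(y))$, where $\psi:\R^d\to\R$ is convex. Let $z$ and $\Sigma$ be its mean and covariance, and $\|u\|_\Sigma^2=u^\top\Sigma u$. Let $\pi'$ have mean $z+h$, and put $\mathsf D=\KL(\pi'\|\pi)$. Then:
\begin{enumerate}
\item[(a)] $\Sigma\preceq s^2\mI$ and $\|h\|^2\le2s^2\mathsf D$;
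\item[(b)] $\ip{u}{h}\le\mathsf D+6\|u\|_\Sigma^2$ whenever $\|u\|_\Sigma\le1/2$;
\item[(c)] $\mathsf D+\EE_{\pi'}\ip{w}{Y-z}_+^2\ge1/10$ whenever $\|w\|_\Sigma\ge5$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the variational inequality $\EE_{\pi'}\varphi\le\mathsf D+\ln\EE_\pi e^\varphi$ and two known facts. First, every density of the stated form has covariance at most $s^2\mI$ \cite{bl}. Second, linear images of log-concave laws are log-concave, and a real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\PP(Z\ge0)\ge1/e$ and $\PP(|Z|>t)\le e^{1-t}$ \cite[Section~5]{lv}.

(a) Linear tilts of $\pi$ have the same form as $\pi$. Hence the Hessian of $u\mapsto\ln\EE_\pi e^{\ip{u}{Y-z}}$ is at most $s^2\mI$, and $\ip{u}{h}\le\mathsf D+s^2\|u\|^2/2$. Take $u=h/s^2$.

(b) The tail bound gives $\EE|Z|^l\le e\,l!$. For $0\le t\le1/2$ it follows that $\EE e^{tZ}\le1+2et^2\le e^{6t^2}$. Take $\varphi(y)=\ip{u}{y-z}$ and $t=\|u\|_\Sigma$.

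(c) We have $\PP(Z\ge1/5)\ge1/e-1/5>1/6$. So $\ip{w}{Y-z}\ge1$ with $\pi$-probability at least $1/6$. For $\varphi(y)=-\ip{w}{y-z}_+^2$, this gives $\EE_\pi e^\varphi\le1-(1-1/e)/6\le e^{-1/10}$.
\end{proof}

\end{document}
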